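# Constantly Many Bits or Almost All of Them: A Complete Criterion for Causal Inference from Lossy Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction promises that inference about high-dimensional variables can be carried out on small representations of them. Existing guarantees for general diagrams either forbid a representation to lose anything that a mechanism uses, or account for the loss with extra edges that destroy even back-door identification. In this paper, we determine which causal effects survive the best lossy representation. For every causal diagram, with unobserved confounding allowed and under strict overlap, we construct a *residual C-DAG* and prove a dichotomy. If an effect is identifiable in this graph, then $\mathrm{poly}(1/\varepsilon)$ bits recover it to accuracy $\varepsilon$, whatever the dimension. One representation serves all such effects, and it is found by increasing total correlation on observational data, without using the graph or the query. Otherwise, there are two models that disagree on the effect by a constant, yet lie within distance $O(2^{-j/2})+o(1)$ under every representation that discards $j$ bits of each high-dimensional variable. The main tool is a regularity lemma for causal models.

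## 1 Introduction

Many causal questions have a simple treatment and a simple outcome, while the confounders and mediators are images, documents or genomes. In practice, each such variable is replaced by a learned representation, and an identification formula is applied to the result. This raises a basic question: for which diagrams and queries does there exist a small representation that gives the right answer?

Causal abstraction theory relates a low-level structural causal model (SCM) to a high-level one through a map $\tau$ (Rubenstein et al., 2017; Beckers & Halpern, 2019). Xia & Bareinboim (2024) showed that identification can be performed in a cluster diagram, or C-DAG (Anand et al., 2023), when $\tau$ satisfies the abstract invariance condition (AIC). The AIC allows two values to be merged only if they have the same downstream effects, so it can rule out all compression. Xia & Bareinboim (2025) removed this condition by moving the lost information into the exogenous variables. Their *projected C-DAG* adds edges around every variable that violates the AIC.

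Those edges are the same for a good representation as for a bad one. They make the back-door and front-door effects non-identifiable as soon as the confounder or mediator violates the AIC. Yet a confounder of any dimension can be replaced by a few strata of the propensity score at little cost (Rosenbaum & Rubin, 1983). Some of the added edges can therefore be avoided by choosing $\tau$ well. We show that others cannot, and we determine exactly which effects are lost.

In Sec. 2, we define the residual C-DAG and prove that every model with strict overlap has an approximate abstraction of bounded size compatible with it. In Sec. 3, we prove that identification in this graph is necessary and sufficient for inference from bounded representations, and we show how to learn such a representation. Proofs are in App. A, and related work is discussed in App. B.

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram or C-DAG over $\mathbf V$, possibly with bidirected edges. Each variable is declared *narrow* (few values) or *wide* (arbitrarily many values). All domains are finite.

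Each maximal bidirected clique with at least two members has one exogenous *confounder*, and the confounders $\mathbf U$ are independent. **Confounders count as wide.** A *node* is a member of $\mathbf V\cup\mathbf U$, and $n$ is the number of nodes. The parent set $Pa(C)$ includes confounders, and the *family* of $C$ is $Fa(C)=Pa(C)\cup\{C\}$. Averaging over the private noise of $C$ gives its mechanism $p_C(c\mid pa_C)$.

**Definition 1 ($K$-Model).** Let $K\ge2$. An SCM compatible with $\mathcal G$ is a $K$-model if there are positive distributions $\mu_C$ such that
$$p_C(c\mid pa_C)=f_C(c,pa_C)\,\mu_C(c),\qquad 1/K\le f_C\le K .$$
Each narrow variable must have at most $K$ values and a uniform $\mu_C$. For confounders we take $f_C=1$. ∎

This is strict overlap for every mechanism, a uniform version of the positivity assumed in identification theory. It imposes no smoothness, sparsity or low rank, and no bound on the wide domains.

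Write $\mu=\prod_C\mu_C$. For an intervention $\mathbf x$ on narrow variables, the joint law of all nodes is
$$P_{\mathbf x}=\mu\prod_C f^{\mathbf x}_C, \tag{1}$$
where $f^{\mathbf x}_C=\mathbf 1[C=x_C]/\mu_C(x_C)$ for $C\in\mathbf X$ and $f^{\mathbf x}_C=f_C$ otherwise. Every factor is at most $K$.

**Definition 2 (Representation).** A *test* is a binary function of one wide observed variable. A representation $\tau$ keeps each narrow variable and replaces each wide observed variable $C$ by a list $\tau_C$ of tests. Its size $|\tau|$ is the total number of tests. A *$b$-extension* of $\tau$ appends at most $b$ tests. ∎

Representations are thus constructive abstraction functions: each cluster has its own encoder. We write $P^\tau$, $P^\tau_{\mathbf x}$ and $\mu^\tau$ for the induced laws of $\tau(\mathbf V)$.

Queries have the form $Q=P_{\mathbf x}(\mathbf y)$, for disjoint sets $\mathbf X,\mathbf Y$ of narrow variables. To intervene on a concept of a wide variable, split it into a narrow concept $X^o$ and a wide remainder $X^u$, following Xia & Bareinboim (2025). Both parts inherit its parents and children, we add $X^o\to X^u$, and Def. 1 applies to the split model.

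An effect is *identifiable* (ID) in a graph if any two compatible SCMs with the same finite domains and the same positive $P(\mathbf V)$ agree on it. We write $\|\cdot\|$ for the $L_1$ norm, and $\log$ has base 2. Constants hidden in $O(\cdot)$ depend only on $|\mathbf V|$.

## 2 Abstractions of Bounded Size

We begin with a loss that no choice of encoder can repair.

**Example 1.** A scan $Z_1$ and a clinical note $Z_2$ both affect a treatment $X$ and an outcome $Y$, and $X\to Y$. Let $Z_1,Z_2$ be independent and uniform on $\{0,1\}^d$, let $X,Y\in\{\pm1\}$, and put $s=(-1)^{\langle Z_1,Z_2\rangle}$. Consider two models.

- In the first, $X$ and $Y$ each have mean $s/2$ given their parents.
- In the second, $X$ is a fair sign and $Y$ has mean $X/4$ given its parents.

Under $do(X=1)$, the mean of $Y$ is $0$ in the first model and $1/4$ in the second. The two conditional laws of $(X,Y)$ given $(Z_1,Z_2)$ differ by $(x+y)s/8$. By Lindsey's lemma, the sum of $s$ over a product set $A\times B$ has absolute value at most $\sqrt{|A||B|2^d}$ (Chor & Goldreich, 1988). Hence any encoders with at most $k$ values each give laws within $k2^{-d/2}$ of each other. ∎

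Here the confounding is carried by a relation between two wide variables, which separate encoders cannot see. Such a relation can also carry a message. If a wide variable $A$ and its child $B$ share a wide parent $Z$, then $A$ can pass information to $B$ through its relation to $Z$. It turns out that these are the only two obstructions.

### 2.1 Residual C-DAGs

**Definition 3 (Residual C-DAG).** An edge $A\to B$ of $\mathcal G$ is *covert* if $A$ is wide and $A,B$ have a common wide parent, which may be a confounder. For $A,C\in\mathbf V$, write $A\leadsto C$ if there is a directed path of covert edges from $A$ to $C$, possibly of length zero. The residual C-DAG $\mathcal G^\star$ over $\mathbf V$ has the following edges.

1. $B\to C$, whenever $B\to A$ in $\mathcal G$ and $A\leadsto C$.
2. $C\leftrightarrow C'$ for $C\ne C'$, whenever $A\leadsto C$ and $A'\leadsto C'$, and one of the following holds: (i) $A=A'$; (ii) $A$ and $A'$ share a confounder; (iii) $A$ and $A'$ share two wide parents. ∎

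The graph $\mathcal G^\star$ contains $\mathcal G$ and is computable in polynomial time. It is acyclic, since its directed edges follow directed paths of $\mathcal G$.

A *mechanism test* is a test of the form $c\mapsto\mathbf 1[f_B\ge\theta]$, where $C\in Fa(B)$ and all arguments of $f_B$ other than $c$ are held fixed.

**Theorem 1 (Causal Regularity).** For $K\ge2$ and $0<\varepsilon<1$ there is $b\le(K/\varepsilon)^{O(1)}$ with the following property. For every $K$-model and every representation $\tau$, there are a $b$-extension $\tau'$ of $\tau$ by mechanism tests and an SCM $\mathcal M_H$ over $\tau'(\mathbf V)$, compatible with $\mathcal G^\star$, such that
$$\|P^{\tau'}_{\mathbf x}-P^{\mathcal M_H}_{\mathbf x}\|\le\varepsilon$$
for every intervention $\mathbf x$ on narrow variables, including the empty one. Moreover, $K^{-n}\mu^{\tau'}\le P^{\mathcal M_H}\le K^n\mu^{\tau'}$. ∎

In words, any representation can be repaired by adding a number of bits that depends on neither the dimension nor the representation. The repair need not restore the AIC. For instance, if $Y$ is a noisy copy of $s$ in the graph $Z_1\to Y\leftarrow Z_2$, only lossless encoders satisfy the AIC, although $\mathcal G^\star=\mathcal G$.

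## 3 Compressed Abstraction Inference

To estimate an effect from a small representation, with a number of samples independent of the dimension, one must at least be able to distinguish models that disagree on the effect. The next definition asks for nothing more.

**Definition 4 (Compressible Effect).** The effect of $\mathbf X$ on $\mathbf Y$ is *compressible* if for all $K$ and $\varepsilon>0$ there are $\ell$ and $\delta>0$ such that the following holds. Whenever two $K$-models with the same domains differ by more than $\varepsilon$ on some $P_{\mathbf x}(\mathbf y)$, some representation with $|\tau|\le\ell$ satisfies $\|P_1^\tau-P_2^\tau\|\ge\delta$. ∎

**Theorem 2 (Residual C-DAG Sufficiency and Necessity).** An effect is compressible if and only if it is ID in $\mathcal G^\star$. ∎

Compressibility can therefore be decided in polynomial time by the classical ID algorithm. Both directions hold in much stronger forms, given in Secs. 3.1 and 3.2.

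**Example 2.** In the table, variables named $Z$, $M$ or $S$ are wide. Every listed effect is ID in $\mathcal G$. None is ID in the projected C-DAG when all wide variables violate the AIC.

| Diagram | Edges added in $\mathcal G^\star$ | Compressible |
|---|---|---|
| Back-door with one covariate $Z$ | none | yes |
| Back-door with $Z_1,Z_2$, as in Ex. 1 | $X\leftrightarrow Y$ | no |
| Front-door with mediator $M$ | none | yes |
| The same, with $M\leftarrow Z\to Y$ | $X\to Y$, $M\leftrightarrow Y$ | no |
| Front-door with parallel mediators $M_1,M_2$ | none | yes |
| The same, with $M_1\to M_2$ | $X\to Y$, $M_2\leftrightarrow Y$ | no |
| Decision process $S_t\to X_t$, $(S_t,X_t)\to S_{t+1}$, $(S_T,X_T)\to Y$ | none | yes |

∎

### 3.1 Learning a Universal Representation

The *total correlation* of a representation is
$$\mathrm{TC}(\tau)=\sum_{C\in\mathbf V}H(\tau_C(C))-H(\tau(\mathbf V)),$$
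computed under the observational distribution. Fix a class $\mathcal H$ of tests that contains the mechanism tests. The class of all tests always qualifies.

**Definition 5 (Saturation).** A representation is *$(b,\gamma)$-saturated* if no $b$-extension by tests from $\mathcal H$ increases TC by more than $\gamma$. ∎

For example, every maximizer of $\mathrm{TC}(\tau)-(\gamma/b)|\tau|$ is saturated. For a query $Q$ that is ID in $\mathcal G^\star$, let $\Phi_Q$ be its identification formula in $\mathcal G^\star$. App. A.2 specifies how to evaluate $\Phi_Q$ on an arbitrary distribution.

**Theorem 3 (Universal Representation).** For $K\ge2$ and $0<\varepsilon<1$ there are $b,1/\gamma\le(K/\varepsilon)^{O(1)}$ with the following property. In every $K$-model, every $(b,\gamma)$-saturated representation $\tau$ satisfies
$$|\Phi_Q(P')-Q|\le\varepsilon+K^{O(1)}\|P'-P^\tau\|$$
for every $Q$ that is ID in $\mathcal G^\star$ and every distribution $P'$ on the domain of $\tau(\mathbf V)$. ∎

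In words, once the encoders have captured the dependence that a few more bits could reveal, every compressible effect can be computed from the representation alone. Alg. 1 finds such encoders without using the diagram or the query.

> **Algorithm 1: Learning a saturated representation.**
> **Input:** an empirical distribution $\widehat P$ of $\mathbf V$, a class $\mathcal H$, and $b,\gamma$ from Thm. 3.
> 1. Let $\tau$ be the representation with no tests.
> 2. While some $b$-extension $\tau'$ by tests from $\mathcal H$ has $\widehat{\mathrm{TC}}(\tau')>\widehat{\mathrm{TC}}(\tau)+\gamma/2$, set $\tau\leftarrow\tau'$.
> 3. Return $\tau$.

**Corollary 1 (Finite Samples).** Suppose $\mathcal H$ has VC dimension at most $d\ge1$ on each variable. Given $2^{(K/\varepsilon)^{O(1)}}(d+\log(1/\rho))$ independent observational samples, with probability at least $1-\rho$, Alg. 1 returns $\tau$ with $|\tau|\le(K/\varepsilon)^{O(1)}$ and $|\Phi_Q(\widehat P^\tau)-Q|\le2\varepsilon$ for all $Q$ that are ID in $\mathcal G^\star$. ∎

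### 3.2 Incompressible Effects

**Theorem 4 (Incompressibility).** Suppose the effect of $\mathbf X$ on $\mathbf Y$ is not ID in $\mathcal G^\star$. There are constants $K,c$ such that, for all large $m$, two $K$-models with the same domains have the following properties.

1. Each narrow variable has four values, and each wide observed variable has between $m$ and $cm$ values.
2. The models differ by at least $1/c$ on some $P_{\mathbf x}(\mathbf y)$.
3. Every representation with at most $k$ values per wide variable satisfies
$$\|P_1^\tau-P_2^\tau\|\le c\sqrt{(k+\log m)/m}.$$ ∎

A wide variable here holds $\log m+O(1)$ bits. Discarding $j$ bits of each leaves distance $O(2^{-j/2})+o(1)$, even if the encoders are designed with full knowledge of both models. Keeping 99% of the bits leaves a distance exponentially small in the dimension. There is thus no intermediate regime in which, say, logarithmically many bits are necessary and sufficient.

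## 4 Conclusion

Under strict overlap, the residual C-DAG (Def. 3) describes the unavoidable cost of lossy representation for effect identification (Thms. 1 and 2). Effects that are identifiable in it need a bounded number of bits, and one observational objective finds those bits for all of them (Thm. 3, Alg. 1). All other effects resist even slight compression (Thm. 4).

## A Proofs

We use Pinsker's inequality in the form $\|P-P'\|^2\le2\,\mathrm{KL}(P\,\|\,P')$.

### A.1 Proofs of Sec. 2

In this subsection, entropies and expectations are taken under $\mu$, so the nodes are independent.

Let $\mathcal S$ consist of all singletons and all nonempty sets of wide nodes that lie within one family. For each $S\in\mathcal S$ we build a *feature* $\xi_S$, which is a function of the nodes in $S$. For a narrow singleton, the feature is the variable itself. Every other feature is a list of bits. Write
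$$\xi_{<S}=(\xi_T)_{T\subsetneq S},\qquad \xi_{\not\supseteq S}=(\xi_T)_{T\not\supseteq S},\qquad h_S=H(\xi_S\mid\xi_{<S}).$$

Fix $\eta,\delta\in(0,1)$. Start with $\xi_{\{C\}}=\tau_C$ for wide observed $C$, and with all other lists empty. For each $B\in\mathbf V$, let $S_B$ be the set of wide members of $Fa(B)$. If it is nonempty, append to $\xi_{S_B}$ the bits $\mathbf 1[f_B\ge j\eta]$, for every integer $1\le j\le K/\eta$ and every setting of the narrow members of $Fa(B)$. This adds at most $b_0=nK^{n+1}/\eta$ bits. The features of the subsets of $Fa(B)$ now confine $f_B$ to an interval of length $\eta$.

**Lemma 1 (Regular Features).** One can append further bits so that
$$h_S\le H(\xi_S\mid\xi_{\not\supseteq S})+\delta\qquad\text{for all }S\in\mathcal S. \tag{2}$$
Apart from the tests of $\tau$, the lists hold at most $(3b_0/\delta)^{2^n}$ bits. Each of these is a threshold of some $f_B$ with some arguments fixed. ∎

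*Proof.* Singletons satisfy (2) by independence. Suppose that $S$ violates (2), and let $\mathbf Z$ be the nodes outside $S$. Write $\xi_T^{\mathbf z}$ for $\xi_T$ with these nodes fixed at $\mathbf z$. Since $\mathbf Z$ is independent of the nodes in $S$,
$$\sum_{\mathbf z}\mu(\mathbf z)\,H\big(\xi_S\mid(\xi_T^{\mathbf z})_{T\not\supseteq S}\big)=H(\xi_S\mid\xi_{\not\supseteq S},\mathbf Z)<h_S-\delta .$$
Choose $\mathbf z$ for which the entropy on the left is below $h_S-\delta$.

If $T\subsetneq S$, then $\xi^{\mathbf z}_T=\xi_T$. If $T$ is disjoint from $S$, then $\xi^{\mathbf z}_T$ is constant. For all other $T\not\supseteq S$, simultaneously append $\xi_T^{\mathbf z}$ to $\xi_{T\cap S}$. This step lowers $h_S$ by more than $\delta$. Each $T$ used in it satisfies
$$1\le|T\cap S|<\min(|S|,|T|). \tag{3}$$
In particular, singleton features are never copied, so the appended bits have the stated form.

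Consider any finite sequence of steps. Let $\beta_j$ be the final number of bits in the lists with $|S|\ge j$, excluding the tests of $\tau$. For $|S|\ge2$, the quantity $h_S$ is nonnegative and is initially at most the length of $\xi_S$. It rises by at most one for each bit appended to $\xi_S$, and it cannot rise when bits are appended elsewhere. The number of steps triggered by $S$ is therefore at most the final length of $\xi_S$ divided by $\delta$.

By (3), lists with $|S|=j$ receive bits in at most $\beta_{j+1}/\delta$ steps, and together they receive at most $\beta_{j+1}$ bits per step. Hence
$$\beta_j\le\beta_{j+1}+b_0+\beta_{j+1}^2/\delta,\qquad\beta_{n+1}=0.$$
The numbers $a_j=3\max(\beta_j,b_0)/\delta$ then satisfy $a_j\le a_{j+1}^2$, so $\beta_1\le(3b_0/\delta)^{2^n}$. This also bounds the number of steps. The process therefore stops, and at that point (2) holds. □

*Proof of Theorem 1.* Apply Lemma 1 with $\eta=\varepsilon/(2nK^n)$ and $\delta=\varepsilon^2/(2^{n+3}K^{2n})$. Put $\tau'_C=\xi_{\{C\}}$. This extends $\tau$ by $(K/\varepsilon)^{O(1)}$ mechanism tests. Let $\pi$ be the joint law of all features under $\mu$.

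**Step 1: factorization.** For each node $C$, define its *input* and its *block* by
$$I_C=(\xi_S:S\subseteq Pa(C)),\qquad O_C=(\xi_S:C\in S\subseteq Fa(C)).$$
By acyclicity, each set belongs to at most one block. Call a set *free* if it belongs to none. Free sets have at least two members.

Order $\mathcal S$ by visiting the nodes in topological order. At $C$, list the sets of its block by increasing size, and then the free sets whose last node is $C$ by increasing size. Every set follows its proper subsets, and $I_C$ precedes $O_C$. Thus
$$\tilde\pi=\prod_C\pi(O_C\mid I_C)\prod_{S\text{ free}}\pi(\xi_S\mid\xi_{<S})$$
is a distribution. Here a conditional law given a null event is taken to be the unconditional law.

The chain rule gives two inequalities. First, $H(O_C\mid I_C)$ is at most the sum of $h_S$ over the block of $C$. Second, $H(\xi)\ge\sum_SH(\xi_S\mid\xi_{\not\supseteq S})$, because no superset of $S$ precedes $S$. By (2),
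$$\mathrm{KL}(\pi\,\|\,\tilde\pi)=\sum_CH(O_C\mid I_C)+\sum_{S\text{ free}}h_S-H(\xi)\le2^n\delta .$$
Consequently $\|\pi-\tilde\pi\|\le\varepsilon/(2K^n)$.

**Step 2: mechanisms.** Let $\bar f_C=\mathbb E[f_C\mid I_C,O_C]$, with value 1 on null configurations. Then $1/K\le\bar f_C\le K$, and the initial bits ensure $|f_C-\bar f_C|\le\eta$. Since $\mathbb E[f_C\mid Pa(C)]=1$, the expression
$$q_C(O_C\mid I_C)=\bar f_C\,\pi(O_C\mid I_C)$$
is a probability kernel.

Generate the features in the order of Step 1, using $q_C$ for blocks and $\pi(\xi_S\mid\xi_{<S})$ for free sets. The block of a narrow variable is the variable itself, and for it $\pi(O_C\mid I_C)=\mu_C$. Under $do(\mathbf x)$, this process therefore has law $\tilde\pi\prod_C\bar f^{\mathbf x}_C$, where $\bar f^{\mathbf x}_C$ equals $f^{\mathbf x}_C$ for $C\in\mathbf X$ and $\bar f_C$ otherwise. By (1), its distance from the true law of the features under $do(\mathbf x)$ is at most
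$$\mathbb E\Big|\prod_Cf^{\mathbf x}_C-\prod_C\bar f^{\mathbf x}_C\Big|+K^n\|\pi-\tilde\pi\|\le nK^{n-1}\eta+\varepsilon/2\le\varepsilon .$$
Marginalizing to the observed singletons gives the required approximation.

Under $\pi$, the feature $\xi_{\{C\}}$ is independent of $I_C$. Under $\tilde\pi$, the observed singletons therefore have the product law $\mu^{\tau'}$. The density bounds follow from $K^{-n}\le\prod_C\bar f_C\le K^n$.

**Step 3: the diagram.** Write each draw as a function of its conditioning variables and an independent seed, $e_C$ for a block and $e_S$ for a free set. We claim that each $\xi_T$ with $T\subseteq Pa(C)$ is a function of

- the singleton features of the parents of $C$;
- the blocks $O_A$ for which $A\to C$ is covert;
- the seeds $e_S$ of free sets $S\subseteq Pa(C)$.

Use induction on $|T|$. The claim is immediate for singletons. If $|T|\ge2$ and $T$ is in the block of $A$, then $A$ is a wide parent of $C$, and any other member of $T$ is a wide parent of both. So $A\to C$ is covert. If $T$ is free, then $\xi_T$ is a function of $e_T$ and $\xi_{<T}$. This proves the claim.

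Now substitute repeatedly for the blocks along covert edges. This expresses $\xi_{\{C\}}$ through the seeds $e_A$, the singleton features of $Pa(A)$, and the seeds of free subsets of $Pa(A)$, where $A$ ranges over the variables with $A\leadsto C$. Take these expressions as the structural equations of $\mathcal M_H$, with seeds and confounder features exogenous.

The endogenous arguments are allowed by rule 1 of Def. 3. Two equations can share only a seed $e_A$, a confounder feature, or a seed $e_S$. These are cases (i), (ii) and (iii) of rule 2. Finally, the substituted blocks belong to wide variables, which are not intervened on. So $\mathcal M_H$ reproduces the process of Step 2 under every intervention on narrow variables. □

### A.2 The Identification Formula

A *district* is a component under bidirected edges. Let $\mathbf D$ be the set of ancestors of $\mathbf Y$, including $\mathbf Y$, in $\mathcal G^\star$ with $\mathbf X$ deleted. For each district $\mathbf S$ of the induced graph $\mathcal G^\star[\mathbf D]$, start from $\mathbf A=\mathbf V$ and alternate two operations:

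1. Replace $\mathbf A$ by the ancestors of $\mathbf S$ in $\mathcal G^\star[\mathbf A]$.
2. Replace $\mathbf A$ by the district of $\mathcal G^\star[\mathbf A]$ that contains $\mathbf S$.

The set stabilizes at some $\mathbf F_{\mathbf S}\supseteq\mathbf S$.

We use the following identities of Tian & Pearl (2003); see also Huang & Valtorta (2006). In an SCM compatible with $\mathcal G^\star$ and with positive $P(\mathbf V)$, put $\mathcal Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$. Then
$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf D\setminus\mathbf Y}\prod_{\mathbf S}\mathcal Q[\mathbf S],$$
and the product depends only on $\mathbf D\cup\mathbf X$. If $\mathbf A'$ results from $\mathbf A$ by operation 1 or 2, then, respectively,
$$\mathcal Q[\mathbf A']=\sum_{\mathbf A\setminus\mathbf A'}\mathcal Q[\mathbf A],\qquad\mathcal Q[\mathbf A']=\prod_{C\in\mathbf A'}\frac{\sum_{\mathbf A_{>C}}\mathcal Q[\mathbf A]}{\sum_{\mathbf A_{\ge C}}\mathcal Q[\mathbf A]}. \tag{4}$$
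The subscripts refer to a fixed topological order.

The effect is thus ID if $\mathbf F_{\mathbf S}=\mathbf S$ for all $\mathbf S$. The converse is due to Shpitser & Pearl (2006) and Huang & Valtorta (2006). We need witnesses in which every mechanism is positive, so we give a noisy version of the parity construction.

**Lemma 2 (Positive Witnesses).** Suppose $\mathbf F_{\mathbf S}\ne\mathbf S$ for some $\mathbf S$. There are two SCMs compatible with $\mathcal G^\star$, with four-valued variables and one independent fair sign $u_e$ per bidirected edge $e$, such that:

- all mechanism probabilities, given the parents and incident signs, are at least $1/16$;
- the observational distributions agree;
- some $P_{\mathbf x}(\mathbf y)$ differs by at least $16^{-|\mathbf V|}$. ∎

*Proof.* The set $\mathbf F=\mathbf F_{\mathbf S}$ is connected by bidirected edges, and each member has a directed path to $\mathbf S$ within $\mathbf F$. It meets $\mathbf X$. Otherwise we would have $\mathbf F\subseteq\mathbf D$, and $\mathbf S$ would not be a district of $\mathcal G^\star[\mathbf D]$.

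Choose bidirected spanning trees $T_1$ of $\mathbf F$ and $T_2$ of $\mathbf S$. Choose a child $a(B)\in\mathbf F$ for each $B\in\mathbf F\setminus\mathbf S$, and a child $a'(B)\in\mathbf D$ for each $B\in\mathbf D\setminus\mathbf Y$. Each variable is a pair of signs $(\alpha_C,\beta_C)$, drawn in that order with the following conditional means:
$$\begin{aligned}
&\alpha_C,\ C\in\mathbf F,\text{ in model 1:}&&\tfrac12\prod_{B:\,a(B)=C}\alpha_B\prod_{e\in T_1,\,e\ni C}u_e,\\
&\alpha_C,\ C\in\mathbf S,\text{ in model 2:}&&2^{-|\mathbf F|/|\mathbf S|}\prod_{e\in T_2,\,e\ni C}u_e,\\
&\beta_C,\ C\in\mathbf D,\text{ in both models:}&&\tfrac12\,\alpha_C^{\mathbf 1[C\in\mathbf S]}\prod_{B:\,a'(B)=C}\beta_B .
\end{aligned}$$
All other signs are fair. Each mean has absolute value at most $1/2$, which gives the bound $1/16$.

A sign with mean $\theta$ takes the value $\alpha$ with probability $(1+\alpha\theta)/2$. Expand the product of these factors over subsets of variables, and average over $u$. Every nonempty proper subset of the vertices of a tree has a tree edge leaving it, so its term vanishes. In both models, $\alpha$ therefore has law
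$$2^{-|\mathbf V|}\Big(1+2^{-|\mathbf F|}\prod_{C\in\mathbf S}\alpha_C\Big).$$
The law of $\beta$ given $\alpha$ is also the same in both.

Under $do(\mathbf x)$, model 1 loses a factor indexed by $\mathbf F$, so $\prod_{\mathbf S}\alpha_C$ has mean 0. In model 2 its mean is still $2^{-|\mathbf F|}$. Each $\beta_C$ with $C\in\mathbf D$ equals the product of signs displayed for it, times an independent sign of mean $1/2$. Multiplying over $\mathbf D$ gives
$$\mathbb E\prod_{\mathbf Y}\beta_C=2^{-|\mathbf D|}\,\mathbb E\prod_{\mathbf S}\alpha_C .$$
The two laws of $\mathbf Y$ are thus at distance at least $4^{-|\mathbf V|}$, and $\mathbf Y$ has at most $4^{|\mathbf V|}$ values. □

Now let $Q$ be ID in $\mathcal G^\star$, so that $\mathbf F_{\mathbf S}=\mathbf S$ for all $\mathbf S$. Take a positive function $g$ and a product distribution $\nu$ on a high-level domain. Let $\mathbb E_{\mathbf A}$ average the coordinates in $\mathbf A$ under $\nu$. Start from $g_{\mathbf V}=g$ and compute each $g_{\mathbf S}$ by the recursion (4), with sums replaced by these averages. Define
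$$\Psi(g,\nu)=\mathbb E_{\mathbf V\setminus\mathbf X}\Big[\mathbf 1[\mathbf Y=\mathbf y]\prod_{\mathbf S}g_{\mathbf S}\Big]\Big|_{\mathbf X=\mathbf x}.$$

For a distribution $P$, let $\nu$ be the product of its marginals. Let $g$ be $P/\nu$ clipped to $[K^{-2n},K^{2n}]$, with $g=1$ where $\nu=0$. We set $\Phi_Q(P)=\Psi(g,\nu)$.

**Lemma 3 (Properties of the Formula).**

(a) If $P$ is the positive observational law of an SCM compatible with $\mathcal G^\star$, then $\Psi(P/\nu,\nu)=P_{\mathbf x}(\mathbf y)$ for every positive product distribution $\nu$.

(b) Suppose $\tau'$ extends $\tau$, the function $g$ depends only on $\tau(\mathbf V)$, and $\nu$ is the image of a product distribution $\nu'$ on the domain of $\tau'(\mathbf V)$. Then $\Psi(g,\nu')=\Psi(g,\nu)$.

(c) Let $L\ge2$. If $g,g'$ take values in $[1/L,L]$ and $\nu(\mathbf x)\ge1/L$, then
$$|\Psi(g,\nu)-\Psi(g',\nu')|\le L^{O(1)}\big(\mathbb E_\nu|g-g'|+\|\nu-\nu'\|\big).$$ ∎

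*Proof.* For (a), induction along (4) gives $g_{\mathbf A}=\mathcal Q[\mathbf A]/\prod_{C\in\mathbf A}\nu_C$. For (b), every intermediate function depends only on $\tau(\mathbf V)$, and its averages under $\nu'$ and $\nu$ agree.

For (c), the formula uses $O(1)$ averages, products and quotients. The functions used to compute the $g_{\mathbf S}$ all lie between $L^{-O(1)}$ and $L^{O(1)}$. On that range, products and quotients are pointwise $L^{O(1)}$-Lipschitz. For averages under $\nu$ and $\nu'$,
$$\mathbb E_\nu|\mathbb E_{\mathbf A}h-\mathbb E'_{\mathbf A}h'|\le\mathbb E_\nu|h-h'|+\|h'\|_\infty\|\nu-\nu'\|.$$
Multiplying by the indicator does not increase the error, and evaluating at $\mathbf x$ costs a factor of at most $1/\nu(\mathbf x)$. □

### A.3 Proofs of Sec. 3

Let $\tau'$ extend $\tau$. Let $\nu'$ and $\nu$ be the products of the marginals of $P^{\tau'}$ and $P^\tau$, and put $g=P^\tau/\nu$. Then $g\nu'$ is a distribution, and expanding the logarithm gives
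$$\mathrm{TC}(\tau')-\mathrm{TC}(\tau)=\mathrm{KL}(P^{\tau'}\,\|\,g\nu'). \tag{5}$$
In particular, TC never decreases under extension. Also,
$$0\le\mathrm{TC}(\tau)\le\mathrm{KL}(P^\tau\,\|\,\mu^\tau)\le n\log K. \tag{6}$$

*Proof of Theorem 3.* Take $b$ from Thm. 1 at an accuracy $\varepsilon_0$ to be chosen below. Let $\tau$ be $(b,\gamma)$-saturated, and let $\tau'$ and $\mathcal M_H$ be given by Thm. 1. Saturation, (5) and Pinsker's inequality give
$$\|g\nu'-P^{\mathcal M_H}\|\le\sqrt{2\gamma}+\varepsilon_0 .$$

Put $L=K^{2n}$. Each marginal of $P$ is within a factor $K$ of $\mu_C$. It follows that $g$ and $P^{\mathcal M_H}/\nu'$ lie in $[1/L,L]$, and that $\nu(\mathbf x)\ge1/L$. In particular, no clipping occurs in $\Phi_Q(P^\tau)$.

By Lemma 3(b), $\Phi_Q(P^\tau)=\Psi(g,\nu')$. By Lemma 3(a), $\Psi(P^{\mathcal M_H}/\nu',\nu')=P^{\mathcal M_H}_{\mathbf x}(\mathbf y)$, which is within $\varepsilon_0$ of $Q$. Lemma 3(c) now yields
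$$|\Phi_Q(P^\tau)-Q|\le K^{O(1)}(\sqrt{2\gamma}+\varepsilon_0).$$
This is at most $\varepsilon$ for a suitable $\varepsilon_0=\varepsilon/K^{O(1)}$ and $\gamma=\varepsilon_0^2$.

Finally, let $\|P'-P^\tau\|=\alpha$, and let $\hat g,\hat\nu$ be the arguments that define $\Phi_Q(P')$. Then $\|\hat\nu-\nu\|\le n\alpha$. Clipping cannot move a value away from $g$, so
$$\mathbb E_\nu|\hat g-g|\le\mathbb E_{\hat\nu}|\hat g-g|+Ln\alpha\le\|P'-g\hat\nu\|+Ln\alpha\le(1+2Ln)\alpha .$$
A second use of Lemma 3(c) completes the proof. □

*Proof of Corollary 1.* Put $\ell=b\lceil1+4n\log K/\gamma\rceil$. A representation with at most $\ell$ tests from $\mathcal H$ has at most $M=K^n2^\ell$ cells. Each cell is an intersection of at most $\ell$ tests or their complements with one setting of the narrow variables.

Intersections of $s\ge2$ sets from a class of VC dimension $D$ form a class of VC dimension $O(Ds\log s)$ (Blumer et al., 1989). The class of all cells thus has VC dimension at most $d(K/\varepsilon)^{O(1)}$. For a class of VC dimension $D$, $O((D\log(2/a)+\log(1/\rho))/a^2)$ samples estimate all probabilities within $a$, with probability at least $1-\rho$ (Vapnik & Chervonenkis, 1971).

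Take $a=\alpha/M$, where $\alpha=(\varepsilon/K)^{c}$ for a large constant $c$. The stated sample size then gives $\|\widehat P^\tau-P^\tau\|\le\alpha$ for all these representations at once. On $M$ points, distributions within $\alpha\le1/2$ have entropies within $\alpha\log(M/\alpha)$ (Cover & Thomas, 2006, Thm. 17.3.3). For large $c$, we therefore have $|\widehat{\mathrm{TC}}-\mathrm{TC}|\le\gamma/8$ on all of them.

By induction, each accepted round of Alg. 1 raises TC by more than $\gamma/4$, at most $4n\log K/\gamma$ rounds are accepted by (6), and every candidate has at most $\ell$ tests. At termination, no $b$-extension raises TC by more than $3\gamma/4$. Apply Thm. 3 with $P'=\widehat P^\tau$. □

The lower bound uses functions of pairs that remain hidden under all coarsenings.

**Lemma 4 (Hidden Tables).** Fix pairs $(a_j,b_j)$ of distinct elements of $[w]$, for $1\le j\le J$. For every $m\ge2$ there are tables $\phi_j:[m]^2\to\mathbb Z_4$ with the following property. Let $t$ be uniform on $[m]^w$, and put $\phi(t)=(\phi_j(t_{a_j},t_{b_j}))_j$. For every $k$ and every coordinatewise map $\sigma$ with at most $k$ values per coordinate,
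$$\Delta(\sigma):=\big\|\mathrm{Law}(\sigma(t),\phi(t))-\mathrm{Law}(\sigma(t))\otimes\mathrm{Unif}(\mathbb Z_4^J)\big\|\le c_{w,J}\sqrt{\frac{k+\log m}{m}} .$$ ∎

*Proof.* The case $J=0$ is trivial. Otherwise, choose all table entries independently and uniformly, and fix $\sigma$. Its fibers are boxes $R=\prod_iR_i$.

Each $\phi(t)$ is uniform, and $\phi(t),\phi(t')$ are independent when $t,t'$ differ in every coordinate. The frequency in $R$ of a given value of $\phi$ therefore has mean $4^{-J}$ and variance at most $\sum_i1/|R_i|$. By Jensen's inequality,
$$\mathbb E\,\Delta(\sigma)\le4^J\Big(\sum_R\frac{|R|}{m^w}\sum_i\frac1{|R_i|}\Big)^{1/2}\le4^J\sqrt{wk/m}.$$

Changing one of the $Jm^2$ entries changes $\Delta(\sigma)$ by at most $2/m^2$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr[\Delta(\sigma)>\mathbb E\,\Delta(\sigma)+s]\le e^{-s^2m^2/(2J)}.$$
There are at most $m^{wm}$ tuples of partitions of $[m]$. A union bound with $s=2\sqrt{Jw\ln m/m}$ proves the lemma. □

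*Proof of Theorem 4.* Let $\mathcal M^\star_1,\mathcal M^\star_2$ be the models of Lemma 2. Code their variables as $z_C\in\mathbb Z_4$, and regard each $u_e$ as a uniform element of $\mathbb Z_4$ of which only the parity is used. The *arguments* of $C$ are the values $z_B$ of its parents in $\mathcal G^\star$ and the values $u_e$ of its incident bidirected edges. Let $q_C$ be its mechanism given these arguments.

We implement both models on $\mathcal G$, making the same choices of paths, tables and noise for both. Every wide node $A$ carries an independent uniform *token* $t_A\in[m]$. A wide observed variable has value $(z_A,r_A,t_A)$, where $r_A$ is a tuple of registers described below. A narrow variable has value $z_A$.

**Step 1: sources.** For each variable $C$ and each of its arguments, Def. 3 supplies a source $A$ with $A\leadsto C$. Fix one such source and path.

For an argument $z_B$, the source is a child of $B$ in $\mathcal G$ and reads $z_B$ directly. For an edge $e=(C\leftrightarrow C')$, take the sources $A,A'$ from rule 2. They obtain $u_e$ as follows.

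- In case (i), $u_e$ is private noise of $A=A'$.
- In case (ii), $u_e$ is an additional coordinate of a shared confounder.
- In case (iii), $u_e=\phi_j(t_Z,t_{Z'})$, where $Z,Z'$ are shared wide parents and $\phi_j$ is a new table.

**Step 2: relays.** Each argument travels along its own path. For each edge $A\to B$ of that path, choose a common wide parent $Z$ of $A$ and $B$, a new table $\phi_j$, and a new register $r_j$ of $A$. The variable $A$ sets
$$r_j=(\text{its copy of the argument})+\zeta_j+\phi_j(t_A,t_Z).$$
The private noise $\zeta_j$ is zero with probability $1-\eta$ and is uniform on $\mathbb Z_4$ otherwise. The variable $B$ obtains its copy as $r_j-\phi_j(t_A,t_Z)$. Every mechanism reads only its parents in $\mathcal G$ and its private noise. Take all tables from Lemma 4.

**Step 3: cancelling the noise.** The copies that reach $C$ are its true arguments passed through a stochastic matrix $N_C$. This matrix tends to the identity as $\eta\to0$. For a small constant $\eta>0$, the matrix $\tilde q_C=N_C^{-1}q_C$ therefore has all entries at least $1/32$ in both models. Its rows sum to one, because $N_C\mathbf 1=\mathbf 1$. Let $C$ draw $z_C$ from $\tilde q_C$ applied to the copies it receives.

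If a wide observed variable has $R$ registers, each of its values has conditional probability between $(\eta/4)^R/(32m)$ and $1/m$. Each value of a narrow variable has conditional probability at least $1/32$. With uniform reference distributions, both models are thus $K$-models for a constant $K$. Property 1 holds by construction.

**Step 4: uniform keys.** Fix an intervention $\mathbf x$ on narrow variables, possibly empty. It affects no token and no relay mechanism, since covert edges start at wide variables. Given the tokens $t$, the law of $(z,r)$ depends on $t$ only through the vector $\kappa=\phi(t)$ of table entries. Call this law $\Gamma_{\mathbf x}(z,r\mid\kappa)$. It is defined for every $\kappa\in\mathbb Z_4^J$. In model $i$, we claim that
$$4^{-J}\sum_\kappa\Gamma_{\mathbf x}(z,r\mid\kappa)=P_{\mathbf x}^{\mathcal M_i^\star}(z)\,\mathrm{Unif}(r). \tag{7}$$

Indeed, for uniform $\kappa$ the $u_e$ are independent and uniform. The noise on the paths carrying the arguments of $C$ is used only for $z_C$, and $N_C\tilde q_C=q_C$. So $z$ has law $P_{\mathbf x}^{\mathcal M_i^\star}$. Each register is masked by its own uniform coordinate of $\kappa$, and neither $z$ nor the unmasked copies depend on these coordinates. So $r$ is uniform and independent of $z$, which proves (7).

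**Step 5: indistinguishability.** Let $\Pi_i$ be the law obtained from the right side of (7), with no intervention, by adjoining independent uniform tokens. By Lemma 2, $\Pi_1=\Pi_2$.

Fix $\tau$ with at most $k$ values per wide variable. For each $(z,r)$, define $\sigma^{z,r}$ to be $t_A\mapsto\tau_A(z_A,r_A,t_A)$ on observed coordinates and constant on confounder coordinates. The triple $(z,r,\sigma^{z,r}(t))$ determines $\tau(\mathbf V)$. Comparing its two laws by means of (7) gives
$$\begin{aligned}
\|P_i^\tau-\Pi_i^\tau\|&\le\sum_{z,r,s}\Big|\sum_\kappa\Gamma_\emptyset(z,r\mid\kappa)\big(\Pr[\sigma^{z,r}=s,\ \phi=\kappa]-4^{-J}\Pr[\sigma^{z,r}=s]\big)\Big|\\
&\le\sum_{z,r}\Delta(\sigma^{z,r}).
\end{aligned}$$
The number of pairs $(z,r)$ does not depend on $m$, so Lemma 4 gives property 3.

Lemma 4 with constant $\sigma$ also shows that the law of $\phi(t)$ tends to uniform as $m\to\infty$. By (7), $P_{\mathbf x}(\mathbf y)$ in model $i$ tends to its value in $\mathcal M_i^\star$. Property 2 now follows from Lemma 2. □

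*Proof of Theorem 2.* If the effect is not ID in $\mathcal G^\star$, apply Thm. 4 with $k=2^\ell$ and let $m\to\infty$. For $\varepsilon<1/c$, no $\ell$ and $\delta$ satisfy Def. 4.

Suppose the effect is ID, and let two $K$-models differ on $Q$ by more than $\varepsilon$. Take $b,\gamma$ from Thm. 3 at accuracy $\varepsilon/4$. Starting with no tests, take $b$-extensions for as long as one increases the sum of the two total correlations by more than $\gamma$. By (6), this stops with $|\tau|\le2bn\log K/\gamma$. By (5), the resulting $\tau$ is saturated in both models. Applying Thm. 3 to each model with $P'=P_1^\tau$ gives
$$\varepsilon<\varepsilon/2+K^{O(1)}\|P_1^\tau-P_2^\tau\|,$$
which is the required lower bound on the distance. □

## B Extended Discussion

### B.1 Related Works

The closest work is Xia & Bareinboim (2025), which assigns a graph to a given lossy representation. The present results concern the best representation, and their proofs do not use the theorems of that paper. Beckers et al. (2019) define approximate abstraction, and Chalupka et al. (2015) study causal partitions of a single cause. Bing et al. (2026) assume that mechanisms factor through low-dimensional bottlenecks, which is not assumed here. Massidda et al. (2026) remove confounding from linear abstractions by adding variables. Nykänen et al. (2026) ask when clustering variables preserves identifiability, whereas we compress their values.

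Bias from representations has been analyzed for adjustment (Melnychuk et al., 2024; Schulte et al., 2025) and for discretized mediators (Ou & Nabi, 2026). The first row of Ex. 2 is classical (Rosenbaum & Rubin, 1983), and Kim et al. (2022) connect propensity scoring to multicalibration. We are not aware of an earlier characterization for general diagrams.

Several techniques are borrowed. Lemma 1 is a weak hypergraph regularity lemma in the tradition of Frieze & Kannan (1999), proved by the entropy increment and level-by-level refinement of Tao (2006a; 2006b). For pairs, it is close to the intermediate regularity of Dwork et al. (2023). Using one coordinate per subset follows hypergraph limit theory (Elek & Szegedy, 2012). The role of two shared parents parallels the role of linear hypergraphs in Kohayakawa et al. (2010). Lemma 4 is a variant of the fact that random functions are two-source extractors (Chor & Goldreich, 1988). Maximizing dependence between separate encoders goes back to Becker & Hinton (1992) and Friedman et al. (2001). The new contributions are the residual C-DAG, the construction of a causal model from regular features, the causal guarantee for total correlation, and the matching lower bound.

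### B.2 Limitations

Strict overlap is a substantive assumption in high dimensions (D'Amour et al., 2021), and Def. 1 also imposes it on the dependence on confounders. Some such assumption is needed for this criterion. In Ex. 1, replace $Z_1\to Y$ by $Z_1\to Z_3\to Y$ with $Z_3$ wide. Then $\mathcal G^\star=\mathcal G$, but the mechanism $Z_3=Z_1$ restores the obstruction. We do not determine the criterion for mechanisms that may copy unboundedly many bits. Thm. 4 continues to hold for every larger class of models.

The exponents in the upper bounds grow quickly with the size of the graph and have not been optimized. Cor. 1 is a statistical guarantee, and the search in Alg. 1 may be computationally hard. Finally, the results cover interventional queries on narrow variables, including concepts of wide ones. General counterfactual queries remain open.
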